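\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\trace}{\mathsf{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs for trace estimation and subspace injection\\
with tensor train random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bujanovi\'c, Kressner, and Oli\'c proved that Gaussian random tensor train vectors of order $d$ and rank $r\geq d-1$ yield trace estimators and oblivious subspace injections whose sample complexity does not depend on $d$. We give short, self-contained proofs of these results, with the same or smaller constants. The sharp moment bounds behind the trace estimator follow from an induction that uses only the chi-squared distribution and the triangle inequality. The injection property was previously deduced from a comparison theorem for random matrices, which rests on Stahl's solution of the BMV conjecture. We obtain it from the mean value property of a single random entire function. This argument works for all isotropic vectors with bounded fourth moments, and thus also gives a half-page proof of Oliveira's lower bound for the smallest eigenvalue of a sample covariance matrix.
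\end{abstract}

\section{Introduction}
\label{sec:intro}

When a symmetric positive semidefinite matrix $A\in\R^{N\times N}$ is too large to be formed, its trace is commonly approximated by the estimator of Girard~\cite{Girard} and Hutchinson~\cite{Hutchinson},
\begin{equation}
    \label{eq:GH}
    H_\ell(A):=\frac1\ell\sum_{i=1}^\ell \omega_i^TA\omega_i,
\end{equation}
where the $\omega_i$ are independent copies of a random vector $\omega$ with $\EE[\omega\omega^T]=I$. The goal is a guarantee of the form
\begin{equation}
    \label{eq:goal}
    \PP{|H_\ell(A)-\trace(A)|>\eps\,\trace(A)}\leq\delta,
\end{equation}
which standard Gaussian vectors deliver with $\ell=\mathcal O(\eps^{-2}\log(1/\delta))$. For operators on tensors of high order $d$, where $N=n^d$, such vectors cannot be stored. Kronecker products of $d$ short Gaussian vectors can be stored, but exponentially many of them may be needed~\cite{MeyerAvron}.

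Random vectors in the tensor train (TT) format~\cite{Oseledets} avoid both problems. Bujanovi\'c, Kressner, and Oli\'c~\cite{BKO} showed that, for TT rank $r\geq d-1$, the bound~\eqref{eq:goal} holds with $\ell\geq22\,\eps^{-2}\delta^{-1}$, and that a median of such estimates needs only $\mathcal O(\eps^{-2}\log(1/\delta))$ samples. They also showed that the median can be dropped when $r$ is of order $d\log(1/\delta)$, and that $\mathcal O(\eps^{-2}(k+\log(1/\delta)))$ vectors of rank $r\geq d-1$ form an oblivious subspace injection (OSI) for subspaces of dimension $k$.

All these results start from a sharp bound on the moments of $u^T\omega$ for a fixed vector $u$. The fourth moment was bounded by Rakhshan and Rabusseau~\cite{RR}, using unfoldings and iterated expectations. The proof for all even orders in~\cite{BKO} determines the conditional distributions of the partial contractions of $u$ with the TT cores, and estimates their norms through a singular value decomposition. Cama\~no et al.~\cite{CEMT26} compute the whole fourth-moment tensor with tensor diagrams. This leads to a finer variance bound, which we do not reproduce, and to an OSI result. Cazeaux et al.~\cite{CDJ} analyze the related TTStack sketch. See~\cite[Section~15.3]{EKN} for an overview.

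The deepest ingredient in~\cite{BKO} is the passage from fourth moments to the OSI property. It requires a lower bound for the smallest eigenvalue of a sample covariance matrix that goes back to Oliveira~\cite{Oliveira}. His proof combines a PAC-Bayesian inequality with truncation and Bennett's inequality. Yaskov~\cite{Yaskov} combines the barrier method of Srivastava and Vershynin~\cite{SV} with a martingale tail bound. The version quoted in~\cite{BKO} comes from Tropp's Gaussian comparison theorem~\cite{Tropp25}, which depends on Stahl's theorem~\cite{Stahl}; a later derivation by Gaussian comparison is given in~\cite{Tropp26}.

In this work, we prove the moment, trace estimation, and OSI results of~\cite{BKO} (Theorems~5, 7, 9, 13 and Corollary~8 there) at full strength from textbook facts alone. Two arguments do most of the work. The first is an induction for the moments in which each TT core acts on just one vector, so that no covariance matrices or singular values appear. Its ingredients are known: the factorization of a TT vector into Kronecker-lifted cores is used in~\cite[Eq.~(3)]{CDJ}, and splitting a vector into blocks before applying the triangle inequality is how Ahle et al.~\cite[Lemma~14]{Ahle} tensorize Johnson--Lindenstrauss moment bounds; see also~\cite{MS}. We observe that, applied to uncentered moments, they give the sharp constant, the equality case, and isotropy together.

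The second argument proves the eigenvalue bound by letting the test vector be complex and applying the mean value property of holomorphic functions. It needs no truncation, entropy inequality, barrier, or comparison theorem. To our knowledge, this proof is new.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:gh} contains the moment bound and the three guarantees for trace estimation, and Section~\ref{sec:osi} treats subspace injections.

\section{Preliminaries on Gaussian random TT vectors}
\label{sec:prelim}

We write $|v|$ for the Euclidean norm of a real or complex vector, and $\|X\|_{L_p}=(\EE|X|^p)^{1/p}$ for a random variable $X$. The entries of a vector in $\R^{n^j}$ are indexed by $(i_1,\ldots,i_j)\in\{1,\ldots,n\}^j$, with the last index varying slowest. Given an order $d\geq2$ and a rank $r\geq1$, set
$$
    r_0=r_d=1,\qquad r_1=\cdots=r_{d-1}=r.
$$

\begin{definition}
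    \label{def:tt}
    For $1\leq j\leq d$ and $1\leq i\leq n$, let $G_j(i)\in\R^{r_j\times r_{j-1}}$ be independent matrices with independent $\mathcal N(0,1/r_j)$ entries. The vector $\omega\in\R^{n^d}$ with entries
    $$
        \omega_{(i_1,\ldots,i_d)}=G_d(i_d)\cdots G_2(i_2)\,G_1(i_1)
    $$
    is called a Gaussian random TT vector of rank $r$.
\end{definition}

This is the distribution in~\cite[Definition~1]{BKO}. The matrices $G_j(i)$ are the transposed slices of the $j$th core, and the factor $r^{-(d-1)/2}$ has been spread over the first $d-1$ cores. From now on, $\omega,\omega_1,\omega_2,\ldots$ denote independent vectors with this distribution, and $A\in\R^{n^d\times n^d}$ is symmetric positive semidefinite.

Let $G_j=[\,G_j(1)\ \cdots\ G_j(n)\,]$, and let $T_j\in\R^{r_j\times n^j}$ be the matrix whose column $(i_1,\ldots,i_j)$ is $G_j(i_j)\cdots G_1(i_1)$. Grouping the columns by their last index shows that
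\begin{equation}
    \label{eq:recursion}
    T_0=1,\qquad T_j=G_j\,(I_n\otimes T_{j-1}),\qquad T_d=\omega^T,
\end{equation}
where $G_j$ is independent of $T_{j-1}$.

We need one property of the cores. For a fixed vector $y$, the $r_j$ entries of $G_jy$ are independent $\mathcal N(0,|y|^2/r_j)$ variables. Hence $|G_jy|^2$ is distributed as $|y|^2\chi^2_{r_j}/r_j$, and the formula for chi-squared moments gives, for every integer $p\geq1$,
\begin{equation}
    \label{eq:chi}
    \EE|G_jy|^{2p}=m_j^p\,|y|^{2p},
    \qquad\text{where}\quad
    m_j:=\prod_{s=1}^{p-1}\Big(1+\frac{2s}{r_j}\Big)^{1/p}.
\end{equation}

\section{Girard--Hutchinson trace estimation}
\label{sec:gh}

\subsection{Moment bounds}

The constant in the moment bound is the product of the $d$ constants in~\eqref{eq:chi}:
\begin{equation}
    \label{eq:cp}
    c_p:=(m_1\cdots m_d)^p
    =(2p-1)!!\prod_{s=1}^{p-1}\Big(1+\frac{2s}{r}\Big)^{d-1}
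    \leq(2p-1)!!\;e^{p(p-1)(d-1)/r},
\end{equation}
where the inequality follows from $1+t\leq e^t$. The case $A=uu^T$ of the next result is~\cite[Theorem~5]{BKO}.

\begin{theorem}
    \label{tm:moment}
    For every integer $p\geq1$,
    $$
        \EE[(\omega^TA\omega)^p]\leq c_p\,\trace(A)^p.
    $$
    Equality holds if $p=1$, and also if $A=uu^T$ with $u=u_1\otimes\cdots\otimes u_d$ and $u_j\in\R^n$.
\end{theorem}

\begin{proof}
    Split $v\in\R^{n^j}$ into consecutive blocks $v_1,\ldots,v_n\in\R^{n^{j-1}}$. By~\eqref{eq:recursion}, $T_jv=G_jy$, where $y$ is the vector with blocks $T_{j-1}v_1,\ldots,T_{j-1}v_n$. Since $y$ is independent of $G_j$, identity~\eqref{eq:chi} and the triangle inequality give
    \begin{equation}
        \label{eq:step}
        \big\||T_jv|^2\big\|_{L_p}
        =m_j\Big\|\sum_{i=1}^n|T_{j-1}v_i|^2\Big\|_{L_p}
        \leq m_j\sum_{i=1}^n\big\||T_{j-1}v_i|^2\big\|_{L_p}.
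    \end{equation}
    As $\sum_i|v_i|^2=|v|^2$, induction from $T_0=1$ shows that $\||T_jv|^2\|_{L_p}\leq m_1\cdots m_j|v|^2$ for all $v$. Now take $j=d$ and write $A=\sum_ib_ib_i^T$. Then
    $$
        \|\omega^TA\omega\|_{L_p}
        \leq\sum_i\big\||T_db_i|^2\big\|_{L_p}
        \leq c_p^{1/p}\sum_i|b_i|^2
        =c_p^{1/p}\,\trace(A).
    $$
    For $p=1$, every step is an equality because the summands are nonnegative. If $v$ is a Kronecker product, then its blocks are multiples of one shorter Kronecker product. The summands in~\eqref{eq:step} are then proportional, so equality holds throughout the induction.
\end{proof}

The case $p=1$ says that $H_\ell(A)$ is unbiased and, on taking $A=uu^T$ for arbitrary $u$, that $\EE[\omega\omega^T]=I$.

\subsection{Tail bounds}

The guarantees for $r\geq d-1$, which are Theorem~7 and Corollary~8 of~\cite{BKO}, follow from the case $p=2$ in the usual way. In the proofs below we scale $A$ so that $\trace(A)=1$, the case $A=0$ being trivial.

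\begin{theorem}
    \label{tm:chebyshev}
    Let $\eps>0$ and $0<\delta<1$. If $r\geq d-1$ and $\ell\geq22\,\eps^{-2}\delta^{-1}$, then~\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
    We have $c_2=3(1+2/r)^{d-1}\leq3e^2<23$. Theorem~\ref{tm:moment} gives $\Var[H_\ell(A)]\leq(c_2-1)/\ell<22/\ell$, and Chebyshev's inequality applies.
\end{proof}

\begin{corollary}
    \label{cor:median}
    Let $\eps>0$, $0<\delta<1$, $r\geq d-1$, and $\ell\geq88\,\eps^{-2}$. The median of $k\geq7\log(1/\delta)$ independent copies of $H_\ell(A)$ lies within $\eps\,\trace(A)$ of $\trace(A)$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
    Let $S$ count the copies outside $[1-\eps,1+\eps]$. Each copy is outside with probability at most $1/4$ by Theorem~\ref{tm:chebyshev}, so $\EE[3^S]\leq(3/2)^k$. If the median is outside, then $S\geq k/2$. By Markov's inequality, this has probability at most $3^{-k/2}(3/2)^k=(3/4)^{k/2}\leq e^{-k/7}\leq\delta$.
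\end{proof}

At a larger rank, no median is needed. This is proved in~\cite[Theorem~9]{BKO} for $r=dp$ and $\ell\geq16e^7\eps^{-2}p$, with $p$ as below, by a generating function estimate for sums of independent variables. We use instead the classical device of symmetrizing and comparing moments term by term. The comparison is with the inner product of two Gaussian vectors, whose moments are explicit.

\begin{theorem}
    \label{tm:plain}
    Let $0<\eps\leq1$, $0<\delta<1$, and $p=2\lceil\frac12\log\frac1\delta\rceil$. If $r\geq(d-1)p$ and $\ell\geq4e^4\eps^{-2}p$, then~\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
    Let $X_i=\omega_i^TA\omega_i$, let the $X_i'$ be independent copies, and let $g,h\in\R^\ell$ be independent standard Gaussian vectors. The odd moments of $X_i-X_i'$ and of $g_ih_i$ vanish. For even $q$ with $2\leq q\leq p$, the nonnegativity of $X_i$ and $X_i'$, Theorem~\ref{tm:moment}, and~\eqref{eq:cp} give
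    $$
        \EE[(X_i-X_i')^q]\leq2c_q\leq2e^{q-1}(2q-1)!!
        \leq(2e)^q\big((q-1)!!\big)^2=\EE[(2e\,g_ih_i)^q].
    $$
    The third inequality uses $2\leq e$ and $(4s-3)(4s-1)\leq4(2s-1)^2$ for $s=1,\ldots,q/2$. Applying Jensen's inequality in the $X_i'$, and then expanding the $p$th power and comparing terms, we find
    $$
        \EE\Big[\Big(\sum_{i=1}^\ell(X_i-1)\Big)^p\Big]
        \leq\EE\Big[\Big(\sum_{i=1}^\ell(X_i-X_i')\Big)^p\Big]
        \leq(2e)^p\,\EE[(g^Th)^p].
    $$
    Given $h$, the variable $g^Th$ is $\mathcal N(0,|h|^2)$. Hence
    $$
        \EE[(g^Th)^p]=(p-1)!!\cdot\ell(\ell+2)\cdots(\ell+p-2)
        \leq(p/2)^{p/2}(2\ell)^{p/2}=(p\ell)^{p/2},
    $$
    by the arithmetic--geometric mean inequality and $p\leq\ell$. Markov's inequality now bounds the probability in~\eqref{eq:goal} by $\big(2e\,\eps^{-1}\sqrt{p/\ell}\,\big)^p\leq e^{-p}\leq\delta$.
\end{proof}

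\section{Oblivious subspace injections}
\label{sec:osi}

Low-rank approximation calls for a sketch that does not shrink any vector of a given subspace by much. The following notion is taken from~\cite{CEMT25,Tropp25}.

\begin{definition}
    Let $0<\eps,\delta<1$. A random matrix $\Omega\in\R^{N\times\ell}$ with $\EE[\Omega\Omega^T]=I$ is a $(1-\eps,\delta,k)$-OSI if every $k$-dimensional subspace $\mathcal U\subseteq\R^N$ satisfies
    $$
        \PP{|\Omega^Tu|^2\geq(1-\eps)|u|^2\ \text{ for all }u\in\mathcal U}\geq1-\delta.
    $$
\end{definition}

\paragraph{The smallest eigenvalue of a sample covariance matrix.}

Up to the constants, the next statement is known~\cite{Oliveira,Yaskov,Tropp25}. Like Oliveira, we average over a neighborhood of the worst direction. Averaging a quadratic form $z^TYz$ over a real ball adds a multiple of $\trace(Y)$, and the possibly heavy upper tail of such a term is the reason for the truncation in~\cite{Oliveira}. Averaging over a complex ball adds nothing, because $z^TYz$ is holomorphic. To keep expectations finite at complex arguments, we replace $e^{-w}$ by its quadratic Taylor polynomial, which is familiar from scalar lower tail bounds and from Catoni's mean estimator~\cite{Catoni}. Bounding a random holomorphic function by its averages is a standard device in other settings; see, e.g.,~\cite{HKPV}.

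\begin{proposition}
    \label{prop:mineig}
    Let $x_1,\ldots,x_\ell\in\R^k$ be independent random vectors such that $\EE[x_jx_j^T]=I$ and $\EE[(x_j^Ta)^4]\leq L|a|^4$ for all $a\in\R^k$. Then, for every $\eps>0$, the matrix $Y=\frac1\ell\sum_{j=1}^\ell x_jx_j^T$ satisfies
    $$
        \PP{\lambda_{\min}(Y)\leq1-\eps}\leq\exp\Big(5k-\frac{\ell\eps^2}{3L}\Big).
    $$
\end{proposition}

\begin{proof}
    The polynomial $f(w)=1-w+\frac12w^2=\frac12\big(1+(1-w)^2\big)$ satisfies $f(w)\geq e^{-w}$ for real $w\geq0$, and
    \begin{equation}
        \label{eq:f}
        |f(w)|\leq\tfrac12\big(1+|1-w|^2\big)=1-\re w+\tfrac12|w|^2
        \qquad\text{for all }w\in\CC.
    \end{equation}
    Consider the random entire function
    $$
        F(z)=e^{\ell z^Tz}\prod_{j=1}^\ell f\big((x_j^Tz)^2\big),\qquad z\in\CC^k,
    $$
    where the transpose involves no complex conjugation. Set $\rho^2=2\eps/(3L)$, and let $M$ be the average of $|F|$ over the ball $B=\{z\in\CC^k:|z|\leq1.1\rho\}$. We bound $\EE[M]$ from above, and then bound $M$ from below when $\lambda_{\min}(Y)\leq1-\eps$.

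    Fix $z=a+\mathrm ib$ with $a,b\in\R^k$. Isotropy gives $\EE[(x_j^Tz)^2]=z^Tz$. The triangle inequality in $L_2$, applied to $|x_j^Tz|^2=(x_j^Ta)^2+(x_j^Tb)^2$, gives $\EE|x_j^Tz|^4\leq L|z|^4$. By independence, \eqref{eq:f}, and $1+t\leq e^t$,
    $$
        \EE|F(z)|
        \leq e^{\ell\re(z^Tz)}\Big(1-\re(z^Tz)+\tfrac12L|z|^4\Big)^\ell
        \leq e^{\ell L|z|^4/2}.
    $$
    Averaging over $B$ and using $1.1^4<3/2$, we obtain
    \begin{equation}
        \label{eq:upper}
        \EE[M]\leq e^{3\ell L\rho^4/4}=e^{\ell\eps^2/(3L)}.
    \end{equation}

    Suppose now that $\lambda_{\min}(Y)\leq1-\eps$, and let $v\in\R^k$ be a corresponding eigenvector with $|v|=\rho$. Since $f(w)\geq e^{-w}$ for $w\geq0$,
    $$
        F(v)\geq e^{\ell(|v|^2-v^TYv)}\geq e^{\ell\eps\rho^2}=e^{2\ell\eps^2/(3L)}.
    $$
    As $F$ is holomorphic, and hence harmonic on $\CC^k=\R^{2k}$, the value $F(v)$ is the average of $F$ over the ball of radius $\rho/10$ around $v$. This ball lies in $B$ and takes up the fraction $11^{-2k}$ of its volume. Because $11^2<e^5$, it follows that
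    \begin{equation}
        \label{eq:lower}
        M\geq11^{-2k}F(v)\geq e^{-5k}\,e^{2\ell\eps^2/(3L)}.
    \end{equation}
    By~\eqref{eq:upper} and Markov's inequality, $M$ reaches the right-hand side of~\eqref{eq:lower} with probability at most $e^{5k-\ell\eps^2/(3L)}$.
\end{proof}

\paragraph{Application to random TT vectors.}

It remains to insert the fourth moment from Theorem~\ref{tm:moment}.

\begin{theorem}
    \label{tm:osi}
    For every rank $r\geq1$, the matrix $\Omega=\ell^{-1/2}[\,\omega_1\ \cdots\ \omega_\ell\,]$ is a $(1-\eps,\delta,k)$-OSI whenever
    \begin{equation}
        \label{eq:osi}
        \ell\geq9\Big(1+\frac2r\Big)^{d-1}\eps^{-2}\big(5k+\log(1/\delta)\big).
    \end{equation}
    For $r\geq d-1$, the factor $(1+2/r)^{d-1}$ is at most $e^2$.
\end{theorem}

\begin{proof}
    Isotropy of $\omega$ gives $\EE[\Omega\Omega^T]=I$. Let the columns of $U\in\R^{n^d\times k}$ be an orthonormal basis of $\mathcal U$. By Theorem~\ref{tm:moment} with $p=1,2$ and $A=(Ua)(Ua)^T$, the vectors $x_j=U^T\omega_j$ satisfy the hypotheses of Proposition~\ref{prop:mineig} with $L=c_2=3(1+2/r)^{d-1}$. Under~\eqref{eq:osi}, we therefore have $\lambda_{\min}(Y)>1-\eps$ with probability at least $1-\delta$. The claim follows from $|\Omega^TUa|^2=a^TYa$.
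\end{proof}

Theorem~13 of~\cite{BKO} assumes $\ell\geq72(1+2/r)^{d-1}\eps^{-2}\max\{k,\log(2k/\delta)\}$. This implies~\eqref{eq:osi}, even with $72$ replaced by $54$.

\begin{remark}
    The $\mathcal O(\eps^{-1})$ sample bound for Nystr\"om++ under a spectral tail condition in~\cite[Section~4]{BKO} uses the distribution of the test vectors only through Theorems~7 and~13 of that paper. Its derivation applies unchanged with Theorems~\ref{tm:chebyshev} and~\ref{tm:osi} in their place.
\end{remark}

\section{Conclusions}

The trace estimation and injection guarantees of~\cite{BKO} have elementary proofs. The tensor structure is used only in~\eqref{eq:step}, where each core contributes one chi-squared moment. The step from one direction to a whole subspace costs only the ratio of the volumes of two complex balls. Since Proposition~\ref{prop:mineig} does not refer to tensors, it serves equally for any sketch with independent isotropic columns whose fourth moments are bounded in every direction.

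\end{document}
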